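# Almost Shortest Paths on Fractional Knapsack Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black and Steiner showed that computing distances is NP-hard on a cube cut by one halfspace. We ask how far a bounded number of halfspaces can distort the graph metric of a cube at all. We prove that on an $n$-cube cut by $k$ arbitrary halfspaces, any two vertices $u,v$ are joined by a path of length at most $\|u-v\|_1+f(k)$, where $f(k)$ depends neither on $n$ nor on the coefficients. If the polytope is simple, it therefore satisfies the Hirsch bound up to an additive constant, and for fixed $k$ its distances and diameter can be approximated within an additive constant in polynomial time. For monotone paths we obtain a logarithmic additive error.

## 1. Introduction

No pivot rule for the simplex method can beat the distance in the graph of the feasible region, and in general this distance behaves badly. The Hirsch bound $m-d$ on the diameter of a $d$-polytope with $m$ facets is false [17]. The known general upper bounds are quasi-polynomial [11], and simple polytopes of superpolynomial diameter have recently been announced [14]. Distances are also hard to compute. Black and Steiner [2] proved that shortest paths, monotone or not, are NP-hard to find even on a simple polytope obtained by cutting a cube with one halfspace. They remark that their instances are hard by a single step only.

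We ask whether this remark reflects a general principle. A **$k$-knapsack polytope** is a nonempty polytope
$$P=\{x\in[0,1]^n : Ax\le b\},\qquad A\in\mathbb R^{k\times n},$$
with coefficients of arbitrary sign and size. These are the feasible regions of linear programs with bounded variables and $k$ further constraints. We call $P$ **simple** if exactly $n$ of the $2n+k$ inequalities are tight at each vertex. In that case a vertex has at most $k$ fractional coordinates, and each step along an edge releases one tight inequality. The graph distance therefore satisfies
$$d_P(u,v)\ge\|u-v\|_1-k. \tag{1}$$

> **Question.** Is (1) tight up to an additive term that depends only on $k$?

There is reason to doubt it. A polytope that forces one detour can be made to force many by taking products. Products use new constraints for each factor, but one might reuse the same $k$ constraints at widely separated scales and so force linearly many detours.

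The closest earlier results concern a single constraint. Hyperplane sections of cubes satisfy the Hirsch bound [6, Theorem 2.24]. In the language of $2\times n$ transportation polytopes, they also satisfy its monotone version [4]; see also [3]. For general $k$, there are good bounds for circuit walks [5, 13], but such walks may pass through the interior. We have not found the question above in the literature. Our main result answers it affirmatively.

**Theorem 1.1.** *For every $k$ there is a constant $f(k)$ such that any two vertices $u,v$ of any $k$-knapsack polytope $P$ satisfy*
$$d_P(u,v)\le\|u-v\|_1+f(k).$$

The simplex method follows **monotone** paths, along which the objective increases. For these we prove a slightly weaker bound.

**Theorem 1.2.** *Let $P$ be a $k$-knapsack polytope, let $c$ be an objective that is constant on no edge of $P$, and let $v$ be its maximizer. From every vertex $u$ there is a monotone path to $v$ of length at most*
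$$\|u-v\|_1+O_k\big(\log(\|u-v\|_1+2)\big).$$

Theorem 1.1 shows that violations of the Hirsch bound cannot be amplified within a fixed number of constraints.

**Corollary 1.3.** *A simple $k$-knapsack polytope of dimension $n$ with $m$ facets has diameter at most $m-n+O_k(1)$. A product of $n$ simplices of arbitrary dimensions, cut by $k$ halfspaces, has diameter at most $n+O_k(1)$.*

The proofs are constructive. This gives a positive counterpart to the hardness results of [2].

**Corollary 1.4.** *Fix $k$. On rational simple $k$-knapsack polytopes, the following can be computed in polynomial time:*

- *(a) a path between two given vertices of length $\mathrm{OPT}+O_k(1)$;*
- *(b) for an objective as in Theorem 1.2, a monotone path from a given vertex to the optimum of length $\mathrm{OPT}+O_k(\log(\mathrm{OPT}+2))$;*
- *(c) the diameter, up to an additive error $O_k(1)$.*

The errors must depend on $k$. The product of $k$ copies of the polytope of [2] is a simple $k$-knapsack polytope, and distances add in products. Hence achieving $\mathrm{OPT}+k-1$ in (a) is NP-hard. Also, every simple $d$-polytope with $d+k$ facets is affinely equivalent to an arbitrarily small $k$-knapsack polytope at a corner of the cube. So $f(k)$ is at least the diameter of every such polytope.

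Our approach starts from columns of $A$ that fall into a bounded number of groups, where the sign of a minor with columns from different groups depends only on the groups. Each group can then be treated as one long variable. Section 2 shows that this case costs only a bounded number of extra pivots, using the idea from Kalai's algorithm [10] that a facet is never revisited once it has been optimized.

Section 3 finds such groups in an arbitrary matrix. The tool is a variant of the same-type lemma of Bárány and Valtr [1] and of semi-algebraic regularity [7, 8]. In the spirit of Pach's selection theorem [15], we choose groups whose processing destroys a constant fraction of the remaining positive dependencies. This proves Theorem 1.2.

Section 4 removes the logarithm by the absorbing method, familiar from hypergraph theory [16]. We set aside a reserve of columns, process almost everything else, and use the reserve to balance what is left. Section 5 proves the corollaries.

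Throughout, $k\ge1$ unless stated otherwise and $\|\cdot\|$ is the $\ell_1$-norm. Implied constants depend only on $k$, and on $s$ in statements with a parameter $s$.

## 2. Tracks

We work in equality form,
$$Q=\{x\in[0,1]^n: Ax=b\},$$
where $A$ has columns $a_1,\dots,a_n\in\mathbb R^k$. We call $Q$ **generic** if any $k$ columns are linearly independent and every real solution of $Ax=b$ has at least $k$ coordinates outside $\{0,1\}$. An objective $c$ is **generic** if any $k+1$ of the vectors $\hat a_i=(a_i,c_i)$ are linearly independent.

**Lemma 2.1.** *It suffices to prove Theorems 1.1 and 1.2 for generic $Q$ and generic $c$.*

*Proof.* Replace $b$ by $b+(\varepsilon,\dots,\varepsilon^k)$ for small $\varepsilon>0$. This makes $P$ simple. Letting $\varepsilon\to0$ maps the new vertices onto the old ones, and adjacent vertices to equal or adjacent vertices. Next add $k$ slack variables, scaled to stay below $1$. By simplicity, a small perturbation of all data preserves the graph, and we choose one that makes the polytope and the objective generic.

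These operations change $\ell_1$-distances by at most $k+1$. The new maximizer maps to the old one. A monotone path maps to a path on which $c$ does not decrease, and this path is monotone because $c$ is constant on no edge. ∎

From now on $Q$ is generic. In this section we also allow $k=0$. Genericity survives reflecting a coordinate, $x_i\mapsto1-x_i$, and fixing a coordinate at $0$ or $1$.

Let $\operatorname{fr}(x)$ be the set of fractional coordinates of $x\in Q$. The vertices are the points with $|\operatorname{fr}(x)|=k$, and exactly $k+1$ coordinates vary along an edge. Let $[x,x']$ be the smallest face containing $x$ and $x'$. It is obtained by fixing the coordinates in which $x$ and $x'$ have the same integral value. The **excess** of a path from $x$ to $x'$ is its length minus $\|x-x'\|$.

**Lemma 2.2.**

- *(a) Passing to an initial segment of a path raises the excess by at most $k$. Appending an edge raises it by at most $k+2$.*
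- *(b) Let $x^0,\dots,x^r$ be vertices with $x^j\in[x^{j-1},x^r]$ for all $j$. If consecutive ones are joined by paths of excess at most $e$, then the concatenation has excess at most $r(e+4k)$.*

*Proof.* As in (1), every path has excess at least $-k$. Applying this to the discarded segment gives the first claim of (a). The second holds because an edge has $\ell_1$-length at most $k+1$.

For (b), $x^j$ lies between $x^{j-1}$ and $x^r$ in all coordinates outside $\operatorname{fr}(x^{j-1})\cup\operatorname{fr}(x^r)$. Hence $\|x^{j-1}-x^j\|+\|x^j-x^r\|\le\|x^{j-1}-x^r\|+4k$. Now sum over $j$. ∎

Disjoint nonempty sets $G_1,\dots,G_s\subseteq[n]$ are **homogeneous** if, for any $k$ of them, the sign of $\det(a_{i_1},\dots,a_{i_k})$ is the same for all choices of one index from each. They are **$c$-homogeneous** if, in addition, for any $k+1$ of them $\det(\hat a_{i_1},\dots,\hat a_{i_{k+1}})$ has a constant nonzero sign.

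Order each set of a homogeneous system linearly, and call it a **chain**. A point is **aligned** if on every chain it reads
$$(1,\dots,1,\theta,0,\dots,0),\qquad\theta\in[0,1].$$
A **track** is the set $M$ of aligned points of $Q$ that take prescribed integral values outside the chains. It is a union of faces of $Q$, and it has at least $k$ chains if it is nonempty. For $x,x'\in M$, the set $M\cap[x,x']$ is again a track, whose chains are intervals of the old chains.

A **circuit** consists of $k+1$ chains with signs $\sigma_0,\dots,\sigma_k$ such that one index $i_r$ from each satisfies
$$\sum_r\lambda_r\sigma_ra_{i_r}=0\quad\text{for some }\lambda_0,\dots,\lambda_k>0.$$
It is **improving** if $\sum_r\lambda_r\sigma_rc_{i_r}>0$. In a $c$-homogeneous track, Cramer's rule shows that neither property depends on the chosen indices, and that exactly one of a circuit and its negative is improving.

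A circuit is **blocked** at $x\in M$ if $x$ is identically $1$ on one of its positive chains or identically $0$ on one of its negative chains. If it is not blocked, we can move from $x$ along the circuit within $M$. To do so, raise the first coordinate below $1$ in each positive chain and lower the last coordinate above $0$ in each negative chain.

**Lemma 2.3.** *Let $M$ be a $c$-homogeneous track, let $x^*$ maximize $c$ on $M$, and let $x\in M\setminus\{x^*\}$. Then there is an improving circuit whose signs are those of $x^*-x$ on its chains. Consequently, $x^*$ is the unique maximizer, and every other vertex in $M$ has an improving edge in $M$.*

*Proof.* On each chain $G$ where $x$ and $x^*$ differ, $x^*-x$ has a single sign $\sigma_G$. Put $\bar a_G=\sum_{i\in G}|x^*_i-x_i|a_i$. Then $\sum_G\sigma_G\bar a_G=0$. By multilinearity, using $\bar a_G$ in place of a column from $G$ changes no sign of a minor. So a minimal nonnegative dependency among the vectors $\sigma_G\bar a_G$ involves exactly $k+1$ chains and is a circuit.

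The negative of this circuit is not blocked at $x^*$, so the circuit is improving. It is not blocked at $x$. Thus some face of $Q$ in $M$ contains both $x$ and a better point, which gives the last two claims. ∎

**Lemma 2.4.** *For every $s$ there is $g(s)$ with the following property. In a $c$-homogeneous track $M$ with at most $s$ chains, every vertex is joined to the maximizer $x^*$ by a monotone path in $M$ of excess at most $g(s)$.*

*Proof.* We use induction on $s$, for all $k\le s$ at once. If $s=k$, then $M$ is a point by Lemma 2.3. Let $s>k$, and let $x$ denote the current vertex.

**Case 1: $s=k+1$.** There is only one improving circuit. By Lemma 2.3 it is not blocked until we reach $x^*$, so we follow it. Each move varies the $k$ fractional coordinates and one more, and hence follows an edge. No coordinate reverses direction. The length is therefore the number of initially integral coordinates that change, and the excess is at most $k$.

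**Case 2: some chain is a singleton $\{h\}$.** We proceed in stages. Before each stage, replace $M$ by $M\cap[x,x^*]$. This does not change $x^*$.

Suppose $x_h$ is integral. By induction, walk to the maximizer of the track in which $x_h$ is fixed. If this is not $x^*$, take one improving edge in $M$. All later vertices lie in $M$ and are better than that maximizer, so $x_h$ never has this value again.

Suppose $x_h$ is fractional. Drop the bounds on $x_h$, and eliminate $x_h$ from the equations and the objective. This gives a generic polytope $Q'$ with $k-1$ equations and a track $M'$ with fewer than $s$ chains. The new minors of each size are, up to a common nonzero factor, the old minors containing column $h$. So the induction hypothesis applies to $M'$, and we follow its path until $x_h$ first becomes integral.

If this never happens, we end at a point of $M$ that is optimal even for the relaxation, and so we end at $x^*$. Otherwise, genericity shows that it happens in the interior of an edge of $Q'$, at a vertex of $Q$. In both cases we have followed edges of $Q$ in $M$.

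There are at most two stages of the first kind. A stage of the second kind is either the last stage or is followed by one of the first kind. Hence there are at most five stages. By Lemma 2.2 the total excess is at most $5(g(s-1)+6s+2)$.

**Case 3: the general case.** Replace $M$ by $M\cap[x,x^*]$, and let $C$ be the circuit from Lemma 2.3. Form a track inside $M$ whose chains are those of $C$, together with the remaining fractional coordinates of $x$ as singletons. All other coordinates keep their values at $x$. Case 1 or Case 2 applies to this track, so we can walk to its maximizer $w$.

At $w$, the circuit $C$ is blocked by some chain $G$. By symmetry assume that $G$ is positive, so that $w=1$ on $G$. We have $x\le x^*$ on $G$, and the common zeros of $x$ and $x^*$ were removed from $G$. Hence $x^*=1$ on all of $G$ except possibly its last element. In $M\cap[w,x^*]$, the chain $G$ has therefore vanished or become a singleton. We finish by induction or by Case 2, and Lemma 2.2(b) bounds the excess. ∎

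**Corollary 2.5.** *Any two vertices $x,x'$ in a track with at most $s$ chains are joined by a path of excess at most $g(s)$.*

*Proof.* Intersect the track with $[x,x']$. Exactly $k$ chains contain a fractional coordinate of $x'$. Put $c=0$ on these. On each other chain, $x'$ is identically $1$ or identically $0$. On the $j$th such chain, put $c=\varepsilon^j$ or $c=-\varepsilon^j$, respectively. Then $x'$ is a maximizer.

Expand a $(k+1)\times(k+1)$ minor along the objective row. For small $\varepsilon>0$ the lowest power of $\varepsilon$ dominates, and its cofactor has constant nonzero sign. So the track is $c$-homogeneous, and Lemma 2.4 applies. ∎

## 3. Monotone Paths

We now find homogeneous systems in an arbitrary generic matrix. We use the following result, in which a hyperplane *crosses* a simplex if it meets the simplex without containing it.

**Theorem 3.1** (Matoušek [12])**.** *Fix $D\ge2$. Let $X\subseteq\mathbb R^D$ be finite, and let $2\le\tau<|X|$ be an integer. Then $X$ can be partitioned into classes of size at least $\tau$ and less than $2\tau$, each contained in a relatively open simplex, such that every hyperplane crosses $O_D((|X|/\tau)^{1-1/D})$ of the simplices. The partition can be computed in polynomial time.*

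A list of nonempty subsets of $[n]$ is **compatible** if any two members are disjoint or are the same singleton, and the distinct members are homogeneous. It is **compatible with $Y\subseteq[n]$** if it stays compatible when the singletons $\{y\}$, $y\in Y$, are appended. We define **$c$-compatible** likewise. These properties survive passing to nonempty subsets of the members.

The next lemma is a weighted variant of the results in [1, 7, 8]. We prove it because we need one partition that works for every $Y$.

**Lemma 3.2.** *There is $K=K(k,s)$ with the following property. Let $c$ be generic, and let $\mu_1,\dots,\mu_t$ be probability measures on $[n]$, where $t\le s$. Then $[n]$ has a partition into at most $K$ cells such that the following holds for every $Y\subseteq[n]$ with $|Y|\le s$. Draw $i_r\sim\mu_r$ independently, and let $X_r$ be the cell of $i_r$. With probability at least $3/4$, the list $X_1,\dots,X_t$ is $c$-compatible with $Y$, and $\mu_r(X_r)\ge1/K$ for all $r$.*

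*Proof.* Let $\mu$ be the average of the $\mu_r$. Let $R$ be a large integer constant and let $N=n+(k+2)R$. Replace each $\hat a_i\in\mathbb R^{k+1}$ by $\lfloor N\mu(i)\rfloor+1$ nearby copies. Choose all copies in general position, and so close to the originals that using copies changes no sign of a minor.

Apply Theorem 3.1 with $\tau=\lceil N/R\rceil$. There are at most $2R$ classes, each of size at most $4N/R$, and no class lies in a hyperplane. By truncating and slightly shrinking the simplices, we enclose each class in a polytope with $O(1)$ vertices. Every hyperplane meets $O(R^{1-1/(k+1)})$ of these polytopes.

Consider the matrix that counts the copies of each index in each class. Cancel cycles in its support, keeping it nonnegative and preserving row and column sums, until the support is a forest. Fewer than $2R$ indices have two or more neighbors in this forest. Make these indices singleton cells, and group the others by their unique neighbor. This gives at most $4R$ cells.

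Represent each index $i$ by one of its copies $p_i$. For a cell $X$ with at least two elements, choose these copies in the polytope $\Delta_X$ of its class. For a singleton, put $\Delta_{\{i\}}=\{p_i\}$. Since $\mu_r\le s\mu$, there is $\eta=O(R^{-1/(k+1)})$ such that, for every $r$:

- each non-singleton cell has $\mu_r$-measure at most $\eta$;
- the non-singleton cells whose polytopes meet a given hyperplane have total $\mu_r$-measure at most $\eta$.

By the first property, with probability $1-O(\eta)$ no non-singleton $X_r$ contains another sample or an element of $Y$.

Now fix $q\in\{k,k+1\}$ positions in the list extended by $Y$. Let $\varphi$ be the corresponding determinant, viewed as a multilinear function of $q$ points of $\mathbb R^{k+1}$. Let $p^1,\dots,p^q$ be the points and $\Delta^1,\dots,\Delta^q$ the polytopes at these positions. Call position $j$ *bad* if it holds a non-singleton cell and, for some vertices $w^1,\dots,w^{j-1}$ of $\Delta^1,\dots,\Delta^{j-1}$, the linear function
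$$\varphi(w^1,\dots,w^{j-1},\,\cdot\,,p^{j+1},\dots,p^q)$$
is not identically zero but vanishes somewhere on $\Delta^j$. Given the other samples, these functions define $O(1)$ hyperplanes. So position $j$ is bad with probability $O(\eta)$.

Suppose that the $q$ indices are distinct and no position is bad. Then $\varphi(p^1,\dots,p^q)\ne0$. By induction on $j$, this sign persists when the first $j$ arguments range over $\Delta^1,\dots,\Delta^j$. Indeed, each displayed function has this sign at $p^j$, hence on all of $\Delta^j$, and multilinearity extends this from the vertices to the whole polytopes.

Thus $c$-compatibility fails with probability $O(\eta)$, which is at most $1/8$ for large $R$. Finally, put $K=32sR$. Then $\mu_r(X_r)<1/K$ has probability at most $1/(8s)$ for each $r$. ∎

We also use the $\varepsilon$-net theorem [9]. For all $\varepsilon,\gamma>0$, a sample of size $O_{k,\varepsilon,\gamma}(1)$ from a probability measure on $\mathbb R^k$ meets every open halfspace of measure at least $\varepsilon$, with probability at least $1-\gamma$.

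*Proof of Theorem 1.2.* Let $V=\operatorname{fr}(v)$. Subtract a combination of the equations from $c$ so that $c=0$ on $V$. After reflections, $v_i=1$ and $c_i>0$ for all $i\notin V$.

At the current vertex $x\ne v$, let $U=\{i\notin V:x_i<1\}$. Extend each sign vector $\sigma\in\{\pm1\}^V$ by $+1$ on $U$. Let $\mathcal C_\sigma$ be the family of $(k+1)$-subsets of $U\cup V$ on which the vectors $\sigma_ia_i$ have a positive linear dependency. We describe a round that shrinks one of these families by a constant factor.

For each nonempty $\mathcal C_\sigma$, let $\mu_\sigma$ be the distribution of a uniformly random element of a uniformly random member. Each member has a vector $\sigma_ia_i$ in every open halfspace bounded by a hyperplane through the origin. So all these halfspaces have measure at least $1/(k+1)$. By the $\varepsilon$-net theorem, with probability at least $1-2^{-k-2}$, the signed vectors of $O(1)$ samples from $\mu_\sigma$ have the origin in their convex hull. By Carathéodory's theorem and genericity, the sample then contains a member of $\mathcal C_\sigma$.

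Apply Lemma 3.2 to all these samples together, with $Y=V\cup\operatorname{fr}(x)$. With positive probability, its conclusion holds and every sample contains a member of its family. Fix such an outcome, and intersect its cells with $U\cup V$. The non-singleton sets avoid $Y$, so $x=0$ on them. Ordered arbitrarily, these sets and the singletons of $Y$ define a $c$-homogeneous track through $x$, contained in $[x,v]$. Walk to its maximizer $x'$ by Lemma 2.4.

Suppose $x'\ne v$. Choose $\sigma$ with $\sigma_i(v_i-x'_i)\ge0$ for all $i\in V$. The vector $v-x'$ shows that $\mathcal C_\sigma$ is nonempty. The sampled member of $\mathcal C_\sigma$ defines a circuit of the track. This circuit is improving, because it has an element in $U$. It is therefore blocked at $x'$.

It is not blocked by a singleton from $V$, since $0<v_i<1$ there and $\sigma_i$ points from $x'_i$ towards $v_i$. Hence $x'=1$ on a chain $X\subseteq U$ with $\mu_\sigma(X)\ge1/K$. At least a $1/K$ fraction of the members of $\mathcal C_\sigma$ meet $X$. These members disappear when $x$ is replaced by $x'$.

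The set $U$ never grows, so no family grows. Initially each of the $2^k$ families has at most $(\|u-v\|+2k)^{k+1}$ members. We therefore reach $v$ after $O(\log(\|u-v\|+2))$ rounds, and Lemma 2.2(b) completes the proof. ∎

## 4. Shortest Paths

Without an objective, we can plan the route through points that need not be vertices. We fix an arbitrary generic $c$, only so that Lemma 3.2 applies.

An **$s$-hop** is a pair $(p,p')$ of points in a common track with at most $s$ chains, such that $p'_i\ge p_i$ unless $\{i\}$ is a chain. A **hop** is an $O(1)$-hop.

**Lemma 4.1.** *If vertices $u$ and $v$ are connected by a sequence of $N$ $s$-hops, then $d_Q(u,v)\le\|u-v\|+N(g(s)+4s)$.*

*Proof.* Let $u=p^0,\dots,p^N=v$ be the sequence. Choose a vertex $x^j$ of the smallest face containing $p^j$. Then $\|x^j-p^j\|\le s$, and $x^j$ lies in every track containing $p^j$. By Corollary 2.5,
$$d_Q(x^{j-1},x^j)\le\|p^j-p^{j-1}\|+2s+g(s)\le\sum_i(p^j_i-p^{j-1}_i)+4s+g(s).$$
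The sums telescope. ∎

It remains to connect $u$ to $v$ by $O(1)$ hops. For this we need groups of columns that can balance any small vector.

Given a norm $\nu$ on $\mathbb R^k$, the **direction** of an index $i$ is $a_i/\nu(a_i)$. The **mass** of $z\in\mathbb R^n_{\ge0}$ is $\operatorname{mass}(z)=\sum_iz_i\nu(a_i)$. We write $z|_H$ for $z$ with the coordinates outside $H$ set to zero, and we call its mass the **$z$-mass** of $H$.

A **frame** is a list of disjoint nonempty sets $H_1,\dots,H_t$ such that:

- any two directions from the same set have $\nu$-distance at most $1/(16k)$;
- any choice of one direction from each set has a convex hull containing the $\nu$-ball of radius $1/(8k)$ about the origin.

Nonempty subsets $F_r\subseteq H_r$ again form a frame, which we call a **subframe**.

**Lemma 4.2.** *Let $z\ge0$ be nonzero with $Az=0$. There are a norm with $\operatorname{mass}(z)=1$ and a frame of $O(1)$ subsets of $\operatorname{supp}z$, each of $z$-mass $\Omega(1)$.*

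*Proof.* The zonotope $Z=\sum_i[-z_ia_i,z_ia_i]$ is full-dimensional by genericity. Take an Auerbach basis, that is, $k$ points of $Z$ with the largest absolute determinant. In the corresponding coordinates, $Z$ contains the unit vectors and lies in $[-1,1]^k$. Let $\nu$ be $1/k$ times the $\ell_1$-norm in these coordinates. The support function of $Z$ equals $1$ at every coordinate functional, so $\operatorname{mass}(z)=1$.

A functional $\ell$ of dual norm $1$ has absolute value $1/k$ at some unit vector. Hence $\sum_iz_i|\ell(a_i)|\ge1/k$. Since $Az=0$, the terms with $\ell(a_i)>0$ contribute at least $1/(2k)$. So the indices on whose directions $\ell\ge1/(4k)$ have $z$-mass at least $1/(4k)$.

Cut the unit sphere into $L=O(1)$ pieces of diameter at most $1/(16k)$, and group $\operatorname{supp}z$ by direction. Keep the groups of $z$-mass at least $1/(8kL)$. The discarded mass is at most $1/(8k)$. So for every $\ell$, some kept group has a direction with $\ell\ge1/(4k)$. All directions in that group satisfy $\ell\ge1/(8k)$. By separation, the kept groups form a frame. ∎

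Put $\Lambda=16k$. On an ordered set, an **initial part** of $z$ is a vector that equals $z$ up to some element, lies between $0$ and $z$ at that element, and vanishes afterwards.

**Lemma 4.3.** *Let $a\in\mathbb R^k$ and $z\ge0$. Suppose that each set of a frame is ordered and has $z$-mass at least $\Lambda\nu(a)$. Then there is $y$ supported on the frame, equal on each set to an initial part of $z$, with $Ay=-a$ and $\operatorname{mass}(y)\le\Lambda\nu(a)$.*

We say that $y$ **balances** $a$ **with capacity** $z$.

*Proof.* Fix a direction $d_r$ from each set, and start with $y=0$. Write the residual $e=-a-Ay$ as $\sum_r\tau_rd_r$, where $\tau_r\ge0$ and $\sum_r\tau_r=8k\nu(e)$. Extend the initial part in the $r$th set by mass $\tau_r$. The new residual has norm at most $\sum_r\tau_r/(16k)=\nu(e)/2$. Repeat and pass to the limit. The total mass used is at most $16k\nu(a)$, so no set runs out. ∎

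**Lemma 4.4.** *Let $H_1,\dots,H_t$ be a frame of sets with positive $z$-mass, and let $Y\subseteq[n]$, where $t,|Y|=O(1)$. Then $[n]$ can be partitioned into $O(1)$ classes with the following property. For each class $J$ there is a subframe $F_1,\dots,F_t$ such that $J,F_1,\dots,F_t$ is compatible with $Y$, and each $F_r$ has an $\Omega(1)$ fraction of the $z$-mass of $H_r$.*

*Proof.* Apply Lemma 3.2 to the normalized $z$-masses on the $H_r$. For each $j\in[n]$, fix cells $X_1(j),\dots,X_t(j)$ that satisfy its conclusion for $Y\cup\{j\}$. Put $F_r(j)=X_r(j)\cap H_r$.

Each element of $Y$ and each singleton cell forms a class by itself. Any other $j$ lies in none of its cells $X_r(j)$. Group these $j$ by their tuple of cells and by the signs of the minors that $a_j$ forms with $k-1$ of the cells and singletons of $Y$. There are $O(1)$ possibilities, and each group has the required property. ∎

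We can now make constant progress, measured by any weights, towards a target $q\in Q$. Let $Q_q=\{x\in Q:x\le q\}$. A vertex $p$ of $Q_q$ has at most $k$ coordinates with $0<p_i<q_i$. Hence $|\operatorname{fr}(p)|\le|\operatorname{fr}(q)|+k$.

**Lemma 4.5.** *Suppose that $|\operatorname{fr}(q)|=O(1)$, and let $w\in\mathbb R^n_{\ge0}$. From any vertex $p$ of $Q_q$, two hops lead to a vertex $p'$ of $Q_q$ with*
$$w^\top(q-p')\le(1-\Omega(1))\,w^\top(q-p).$$

*Proof.* Let $z=q-p$. We may assume that $w^\top z>0$. Take the norm and frame of Lemma 4.2 for $z$, and apply Lemma 4.4 with $Y=\operatorname{fr}(p)\cup\operatorname{fr}(q)$. Let $J$ be a class maximizing $w^\top z|_J$, intersected with $\operatorname{supp}z$. The sets $F_r$ of its subframe have $z$-mass at least some $\beta=\Omega(1)$.

Order $J$ by decreasing $w_i/\nu(a_i)$, and put $\theta=\beta/(\Lambda+1)$. Let $y^0$ be the initial part of $z|_J$ that has a $\theta$ fraction of its mass. By the choice of order,
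$$w^\top y^0\ge\theta\,w^\top z|_J=\Omega(w^\top z).$$
We have $\nu(Ay^0)\le\theta$, and each $F_r$ has $(z-y^0)$-mass at least $\Lambda\theta$. So some $y$ on the subframe balances $Ay^0$ with capacity $z-y^0$.

Then $p^+=p+y^0+y$ lies in $Q_q$. On the non-singleton sets among $J,F_1,\dots,F_t$ we have $p=0$ and $z=1$. Hence $(p,p^+)$ is a hop, with these sets and the singletons of $Y$ as chains.

Let $p'$ be a vertex maximizing $w$ on the smallest face of $Q_q$ containing $p^+$. It differs from $p^+$ only on $\operatorname{fr}(p^+)$. So $(p^+,p')$ is a hop with singleton chains, and $w^\top p'\ge w^\top p^+$. ∎

*Proof of Theorem 1.1.* Assume $u\ne v$. Restrict to $[u,v]$, and reflect coordinates so that $z=v-u\ge0$. Outside $Y_0=\operatorname{fr}(u)\cup\operatorname{fr}(v)$ we then have $u_i=0$ and $v_i=1$. Take the norm $\nu$ and the frame $H_1,\dots,H_t$ of Lemma 4.2 for $z$. All masses below refer to this norm.

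**Step 1: the reserve.** Apply Lemma 3.2, using the normalized $z$-mass on each $H_r$ twice, and intersect the cells with the $H_r$. This gives two subframes $(S_r)$ and $(T_r)$ that together are compatible with $Y_0$. All their sets have $z$-mass at least some $\beta_1=\Omega(1)$. Put $\alpha=\beta_1/(2t\Lambda+1)$.

We shrink the $S_r$ and define a vector $0\le\bar y\le z$ supported on them.

- If some $i\in S_r$ has $z$-mass at least $\alpha$, replace $S_r$ by $\{i\}$ and put $\bar y_i=\alpha/\nu(a_i)$.
- Otherwise, replace $S_r$ by a subset of $z$-mass between $\alpha$ and $2\alpha$. This subset has at least two elements, so it avoids $Y_0$ and the sets of $(T_r)$. Put $\bar y=1$ on it.

Each $T_r$ has $(z-\bar y)$-mass at least $\beta_1-\alpha=2t\alpha\Lambda$. So some $\tilde y$ on $(T_r)$ balances $A\bar y$ with capacity $z-\bar y$. Put
$$q=v-\bar y-\tilde y.$$
Then $q\in Q$, $u\le q\le v$ and $|\operatorname{fr}(q)|=O(1)$. Moreover, $q=0$ on every non-singleton $S_r$.

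Call $y$ **admissible** if $0\le y\le\bar y$ and $y$ has at most one fractional coordinate in each $S_r$. We claim:

$(\ast)$ *If $y$ is admissible and $Ay=0$, then $(q+y,v)$ is a hop.*

Indeed, take as chains the $S_r$, the $T_r$ and the singletons of $Y_0$. Outside them, $q+y=v$ is integral. On each non-singleton chain, $v=1$ and $q+y$ has at most one fractional coordinate. Ordering the chain by decreasing $q+y$ aligns both points.

**Step 2: approaching the reserve.** Let $\delta>0$ be a constant, chosen below. The point $u$ is a vertex of $Q_q$, and $\operatorname{mass}(q-u)\le1$. Iterate Lemma 4.5 with $w_i=\nu(a_i)$. After $O(\log(1/\delta))$ hops we reach a vertex $p$ of $Q_q$ for which $d=q-p$ has mass at most $\delta$.

Let $Y$ consist of $\operatorname{fr}(p)$, $\operatorname{fr}(q)$ and the elements of the singleton $S_r$. Its size is bounded independently of $\delta$. Apply Lemma 4.4 to the frame $(S_r)$, the vector $\bar y$ and the set $Y$. We obtain classes $J_1,\dots,J_N$ and subframes $(F^j_r)_r$ whose sets have $\bar y$-mass at least $\beta_2$. The bounds $N=O(1)$ and $\beta_2=\Omega(1)$ do not depend on $\delta$.

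**Step 3: absorbing the rest.** For $j=0,\dots,N$ we reach a point
$$p^j=p+d|_{J_1\cup\dots\cup J_j}+y^j\in Q,\qquad y^j\text{ admissible},\qquad\operatorname{mass}(y^j)\le(2\Lambda)^j\delta.$$
We start with $y^0=0$. Given $y=y^{j-1}$, we make two hops. We check the capacity conditions of Lemma 4.3 at the end.

*The first hop moves the fractional coordinates of $y$ into the subframe of $J_j$.* Let $E$ be the set of fractional coordinates of $y$ in non-singleton $S_r$, so $|E|\le t$. Put $y^\circ=y-y|_E$. Provided that $\operatorname{mass}(y)\le\beta_2/2$, each $F^j_r$ has $(\bar y-y^\circ)$-mass at least $\beta_2/2$.

Apply Lemma 3.2 to these masses, normalized, and to the set $Y\cup E$. We obtain sets
$$F'_r\subseteq F^j_r\cap\operatorname{supp}(\bar y-y^\circ)$$
that are compatible with $Y\cup E$. Their $(\bar y-y^\circ)$-masses are at least a constant $\beta_3\in(0,\beta_2/2]$ that does not depend on $\delta$. Balance $-A(y|_E)$ on $(F'_r)$ with capacity $\bar y-y^\circ$, and add the result to $y^\circ$. This gives $y'$ with
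$$Ay'=Ay,\qquad\operatorname{mass}(y')\le\Lambda\operatorname{mass}(y).$$

Put $p'=p^{j-1}-y+y'$. The points $p^{j-1}$ and $p'$ agree and are integral outside $Y\cup E$ and the $F'_r$. On a non-singleton $F'_r$, the first is zero and the second is aligned. So $(p^{j-1},p')$ is a hop. Furthermore, $y'$ is admissible, and its fractional coordinate in $S_r$, if there is one, lies in $F^j_r$.

*The second hop processes all of $J_j$.* Order each $F^j_r$ by decreasing $y'$. Balance $A(d|_{J_j})$, which has norm at most $\delta$, on $(F^j_r)$ with capacity $\bar y-y'$. Adding the result to $y'$ gives an admissible $y^j$ with $p^j\in Q$ and
$$\operatorname{mass}(y^j)\le\Lambda\operatorname{mass}(y)+\Lambda\delta\le(2\Lambda)^j\delta.$$

Take as chains the $F^j_r$, the singletons of $Y$, and $J_j\cap\operatorname{supp}d$ if it is nonempty. Outside them, $p'$ and $p^j$ agree and are integral. On a non-singleton $F^j_r$ they equal $y'$ and $y^j$, which are aligned and satisfy $y'\le y^j$. If $J_j\cap\operatorname{supp}d$ has at least two elements, then it avoids $Y$, so $p=0$ and $q=1$ on it. It therefore avoids every $S_r$, and on it $p'=0$ and $p^j=1$. Hence $(p',p^j)$ is a hop.

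Choose the constant $\delta$ so small that $(2\Lambda)^N\delta\le\beta_3$ for the largest possible $N$. Then $\Lambda\operatorname{mass}(y)\le\beta_3$, which is the capacity needed in the first hop. In the second hop, each $F^j_r$ has $(\bar y-y')$-mass at least $\beta_2-\beta_3\ge\Lambda\delta$, as needed.

Finally $p^N=q+y^N$, so $Ay^N=0$, and $(\ast)$ gives a hop to $v$. We have used $O(1)$ hops, and Lemma 4.1 completes the proof. ∎

## 5. Diameters and Algorithms

*Proof of Corollary 1.3.* Let $P$ be simple. Each coordinate that is integral at $u$ and different at $v$ gives a facet containing $u$ but not $v$. Exactly $m-n$ facets miss $v$. Hence $\|u-v\|\le m-n+k$, and Theorem 1.1 applies.

Now let $u,v$ be vertices of a product of $n$ simplices cut by $k$ halfspaces. Each lies in a face of the product of dimension at most $k$. The smallest face of the product containing both therefore has dimension at most $n+2k$, and all but $2k$ of its factors are points or segments. A simplex is affinely a cube cut by one halfspace. So $u$ and $v$ lie in a face of the cut polytope that is affinely a $3k$-knapsack polytope in at most $n+2k$ variables. Apply Theorem 1.1 to this face. ∎

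*Proof of Corollary 1.4.* By (1), parts (a) and (b) follow once the paths in Theorems 1.1 and 1.2 are found in polynomial time. All perturbations above only have to control signs of determinants, so they can be chosen with polynomial bit size. The remaining steps are implemented as follows.

- A track is a union of at most $n^s$ faces, so its maximizer is found by linear programming. Lemma 2.4 makes a bounded number of recursive calls.
- The partition in Lemma 3.2 is computed by Theorem 3.1. Suitable samples are found by trying all $n^{O(1)}$ tuples. Homogeneity is tested, and the families $\mathcal C_\sigma$ are listed, by evaluating $n^{O(1)}$ minors.
- The basis in Lemma 4.2 can be chosen among the $n^{O(1)}$ vertices of $Z$.
- The vector in Lemma 4.3 is found by guessing where each initial part ends and solving a linear program.

Bit sizes stay polynomial, because Section 4 constructs only $O(1)$ intermediate points and each round of Section 3 starts at a vertex.

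For (c), consider the following linear program. For each $i$, choose a probability distribution $\pi_i$ on $\{0,1\}^2$, and let $(x_i,y_i)$ be its mean. Maximize $\sum_i\big(\pi_i(0,1)+\pi_i(1,0)\big)$ subject to $x,y\in P$. The optimal value $\lambda$ is at least $\|x-y\|$ for all $x,y\in P$.

The feasible region is a product of tetrahedra cut by $2k$ halfspaces. At an optimal vertex, all but $2k$ of the $\pi_i$ are therefore point masses, and there $\|x-y\|\ge\lambda-2k$. By convexity, the maximum of $\|x-y\|$ over $P\times P$ is attained at a pair of vertices. Inequality (1) and Theorem 1.1 now give
$$\lambda-3k\le\operatorname{diam}(P)\le\lambda+f(k).\qquad∎$$

## 6. Conclusion

For a fixed number of constraints, the hardness of distances found by Black and Steiner concerns only a bounded number of steps. We have not proved the same for monotone paths. The route in Section 4 holds some coordinates at prescribed fractional values and lowers others, and an objective may forbid both. We leave open whether the logarithm in Theorem 1.2 can be removed.

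Our constants are very large, and the exponent of the running time grows with $k$. It would be interesting to know whether $f(k)$ can be quasi-polynomial, in line with the Kalai–Kleitman bound, and whether the paths can be found in time $h(k)$ times a fixed polynomial in the input size.

## References

1. I. Bárány and P. Valtr, *A positive fraction Erdős–Szekeres theorem*, Discrete Comput. Geom. 19 (1998).
2. A. E. Black and R. Steiner, *Finding short paths on simple polytopes*, arXiv:2603.05482.
3. M. Blanchard, J. A. De Loera and Q. Louveaux, *On the length of monotone paths in polyhedra*, arXiv:2001.09575.
4. S. Borgwardt, J. A. De Loera, E. Finhold and J. Miller, *The hierarchy of circuit diameters and transportation polytopes*, arXiv:1411.1701.
5. D. Dadush, Z. K. Koh, B. Natura and L. A. Végh, *On circuit diameter bounds via circuit imbalances*, arXiv:2111.07913.
6. J. A. De Loera and E. D. Kim, *Combinatorics and geometry of transportation polytopes: an update*, arXiv:1307.0124.
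7. J. Fox, M. Gromov, V. Lafforgue, A. Naor and J. Pach, *Overlap properties of geometric expanders*, J. Reine Angew. Math. 671 (2012).
8. J. Fox, J. Pach and A. Suk, *A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing*, SIAM J. Comput. 45 (2016).
9. D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom. 2 (1987).
10. G. Kalai, *A subexponential randomized simplex algorithm*, Proc. STOC 1992.
11. G. Kalai and D. J. Kleitman, *A quasi-polynomial bound for the diameter of graphs of polyhedra*, Bull. Amer. Math. Soc. 26 (1992).
12. J. Matoušek, *Efficient partition trees*, Discrete Comput. Geom. 8 (1992).
13. B. Natura, *Circuit diameter of polyhedra is strongly polynomial*, arXiv:2602.06958.
14. OpenAI, *Superpolynomial graph diameter of simple polytopes*, preprint, November 2026, as reported by Y. Chen and A. Wiebe in arXiv:2611.38348.
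15. J. Pach, *A Tverberg-type result on multicolored simplices*, Comput. Geom. 10 (1998).
16. V. Rödl, A. Ruciński and E. Szemerédi, *A Dirac-type theorem for 3-uniform hypergraphs*, Combin. Probab. Comput. 15 (2006).
17. F. Santos, *A counterexample to the Hirsch conjecture*, Ann. of Math. 176 (2012).
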